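# Calibrated Online Forecasting with the Continuous Ranked Probability Score and Other Kernel Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** V'yugin and Trunov showed that probabilistic forecasts can be aggregated under the continuous ranked probability score (CRPS) with regret independent of time. We determine how well such forecasts can be calibrated. Calibration is measured by the reliability term of the score, which is also its swap regret. For CRPS, the minimax reliability over $T$ rounds is $T/(\ln T)^{5+o(1)}$. This is one case of a general law. For every kernel score whose outcome space has polynomial covering numbers, the minimax reliability is $T d_{\ln^2T}^2/\ln^3T$, where $d_k$ is the Kolmogorov width of the score, up to powers of $\ln\ln T$ in the factor and in the index. Given $N$ experts, one forecaster attains this CRPS reliability together with regret $\frac12\ln N+O(T/\ln^2T)$ on $[0,1]$. The term $T/\ln^2T$ is unavoidable for any calibrated forecaster.

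## 1 Introduction

Forecasts of temperature, river flow or electrical load are often issued as probability distribution functions. A forecast $F$ of an outcome $y\in[0,1]$ is commonly judged by
$$
\mathrm{CRPS}(F,y)=\int_0^1\bigl(F(u)-\mathbf 1_{u\ge y}\bigr)^2du .
$$
V'yugin and Trunov (2019) proved that this loss is mixable. The aggregating algorithm of Vovk (1998) therefore stays within $\frac12\ln N$ of the best of $N$ experts.

A small regret does not tell a user that the announced probabilities can be taken at face value. For that they must be *calibrated*: on the rounds when $F$ is announced, the empirical distribution of the outcomes should be close to $F$. Sharpness subject to calibration is the accepted goal of probabilistic forecasting (Gneiting, Balabdaoui and Raftery 2007). The part of the cumulative score that is due to miscalibration is called its *reliability* term (Bröcker 2009). We ask how small this term can be made for arbitrary outcomes, and what making it small costs in regret.

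Calibration is possible by randomizing over a net of forecasts (Foster and Vohra 1998; see also Fishelson, Kleinberg et al. 2025). For CRPS this gives reliability $O(T/\ln^2T)$, and hence a mean $L_2$ calibration error of order $1/\ln T$. Peng (2025) and Fishelson, Golowich et al. (2025) gave forecasters that need no net. Fishelson and Mohri (2026) showed that $d$ simultaneous binary events can be $\varepsilon$-calibrated in $d^{O(1/\varepsilon)}$ rounds. Applied to thresholds, this gives a mean error of $(\ln T)^{-1+o(1)}$. In the other direction, Fishelson, Golowich et al. (2025) proved that $\ell_1$ calibration with $d$ outcomes needs $\exp(c\min\{d^{1/14},\varepsilon^{-1/6}\})$ rounds. These results leave the exponent for CRPS open. The weaker requirement of quantile calibration is studied by Deshpande, Marx and Kuleshov (2023).

We show that the minimax reliability $\mathcal R_T$ of CRPS satisfies
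$$
c\,\frac{T}{\ln^5T}\le \mathcal R_T\le C\,\frac{T(\ln\ln T)^{26}}{\ln^5T}.
$$
The same proofs show that a mean $L_2$ calibration error of $\varepsilon$ takes $\exp(\varepsilon^{-2/5+o(1)})$ rounds.

Our main result, Theorem 2, covers all kernel scores. It identifies the governing quantity as the Kolmogorov width $d_k$ at $k\approx\ln^2T$. Calibrating the leading $k$ directions perfectly and ignoring the others would leave a squared error $d_k^2$ per round. The true error is smaller by a further factor of about $\ln^3T$. For the energy score in dimension $q$, the resulting exponent is $3+2/q$.

Definitions are given in Section 2. In Section 3 we construct the forecaster. It exploits a net with nearly $\exp(\ln^2T)$ points, far more than the number of rounds. In Section 4 we prove the two-sided bound and apply it to CRPS and the energy score. In Section 5 we return to expert advice and show that calibration raises the optimal CRPS regret from a constant to order $T/\ln^2T$.

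Several ingredients come from earlier work. The minimax approach to calibration is due to Hart (2022). Nested time windows were used for swap regret by Dagan et al. (2024) and by Peng and Rubinstein (2024). The idea that a long random sum hides one more summand goes back to Kaimanovich and Vershik (1983). The outcome sequence in our lower bound is a variant of that of Peng (2025), with a different analysis. Running a calibrated forecaster inside each bin of another forecaster is the calibeating device of Foster and Hart (2023); for binary recalibration see also Hu, Tian and Yang (2026).

## 2 Preliminaries

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $L=\ln T$ and assume that $T$ exceeds a sufficiently large constant.

### 2.1 Kernel scores

Let $\Omega$ be a set of outcomes. Let $\Phi$ map $\Omega$ into a Hilbert space, with image of diameter at most 1. We identify a probability forecast $F$ with its mean $f=\mathbb E_F\Phi$. The *kernel score* of the forecast is
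$$
\lambda(f,y)=\|f-\Phi(y)\|^2
$$
(see Gneiting and Raftery 2007). CRPS corresponds to $\Phi(y)=\mathbf 1_{[y,1]}\in L_2[0,1]$. For outcomes in $[a,b]$, all bounds for CRPS are multiplied by $b-a$.

The *Kolmogorov width* of the score is
$$
d_k=\inf_V\ \sup_{y\in\Omega}\ \operatorname{dist}(\Phi(y),V),
$$
where $V$ ranges over affine subspaces of dimension at most $k$. We denote by $K(\delta)$ the least number of outcomes whose images form a $\delta$-net of $\Phi(\Omega)$.

### 2.2 Online forecasting and reliability

**Protocol 1**

---

**FOR** $t=1,\dots,T$

1. Nature chooses $y_t$, knowing all earlier forecasts and outcomes.
2. Without seeing $y_t$, the learner draws a forecast $f_t$ at random.
3. The learner observes $y_t$. We write $x_t=\Phi(y_t)$.

**ENDFOR**

---

The *bin* of a forecast $f$ is the set of rounds with $f_t=f$. Let $n_f$ be its size, and let $\bar x_f$ be the mean of $x_t$ over it. The reliability is
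$$
\mathrm{Rel}_T=\sum_f n_f\|\bar x_f-f\|^2
=\sup_\pi\sum_{t=1}^T\bigl(\lambda(f_t,y_t)-\lambda(\pi(f_t),y_t)\bigr).\tag{1}
$$
The supremum is over all maps from forecasts to forecasts and is attained at $\pi(f)=\bar x_f$. By (1), reliability is subadditive when the rounds are split into groups. It also bounds the regret to every constant forecast.

We write $\mathcal R_T$ for the minimax value of $\mathbb E\,\mathrm{Rel}_T$.

## 3 A calibrated forecaster

In this section $P\subset\mathbb R^D$ is a compact convex set of diameter at most 1 that contains $0$. The forecasts lie in $P$, and Nature may choose any $x_t\in P$.

Let $Q\ge D$ be a power of two that exceeds a sufficiently large constant, and put $R=1+\log_2Q$. Let $n$ be an integer with $\sqrt{\ln Q}\le n\le Q/R$.

**Theorem 1.** *Suppose that $P$ can be covered by $e^{n^2}$ balls of radius $\rho\in[1/Q,2]$. If $\ln T\ge CnR^4$, then the learner can guarantee*
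$$
\mathbb E\,\mathrm{Rel}_T\le CT\Bigl(\frac{R^4\rho^2}{n}+\frac1Q\Bigr).
$$

For a sufficiently large constant $C_0$, put
$$
\ell=nR,\qquad H=\lceil e^{1700R^3}\rceil,\qquad T_0=H^\ell,\qquad
\varepsilon=\frac{C_0R^2\rho}{\sqrt n}+\frac1Q .
$$
Then $\ell\le Q$ and $T_0\le e^{Q^2}$.

The main step is to build a single bin. We must announce a forecast and afterwards select, online, rounds whose weighted mean is close to it.

**Lemma 1.** *Let $p_1,\dots,p_{T_0}\in P$ be adapted to a filtration $(\mathcal F_t)$ on a finite probability space. There are a stopping time $\tau$, an $\mathcal F_\tau$-measurable $f\in P$, and adapted weights $a_t\in[0,Q^{-2}]$ vanishing for $t\le\tau$, such that $\sum_ta_t\le1$ and*
$$
\mathbb E\Bigl(1-\sum_ta_t\Bigr)\le\frac1Q,\qquad
\mathbb E\Bigl(\Bigl\|\sum_ta_tp_t-f\Bigr\|-\varepsilon\Bigr)_+\le\frac1Q .
$$

We prove this in Sections 3.1–3.3. The announced forecast is treated as a debt, to be paid with weighted future points up to a Gaussian remainder. We first record which debts can be paid with high conditional probability. We then show that at some time many large debts can be paid. Finally we average over these debts, which cancels most of the remainder.

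### 3.1 Debts and their payment

Write $\lfloor\cdot\rceil$ for coordinatewise rounding to integers, with ties rounded up. Put
$$
z_t=\lfloor Q^2p_t\rceil,\qquad \hat z_t=(z_t,1).
$$
Then $\|z_t-Q^2p_t\|\le Q$ and $\|z_t\|\le2Q^2$. The convex hull of the $z_t$ lies within distance $\varrho=2Q^2\rho$ of a set $\mathcal N$ with $|\mathcal N|\le e^{n^2}$.

A *debt* is a pair $\theta=(v,m)\in\mathbb Z^D\times\mathbb Z$, and $m$ is its *mass*. A payment at round $t$ subtracts $w\hat z_t$ from the debt. The allowed *weights* $w$ are $w_r=2^{r-1}$ for $1\le r\le R$. With $w_0=1$ we have
$$
w_r=w_0+\dots+w_{r-1},\qquad w_R=Q.\tag{2}
$$

Let $g_0\sim N(0,Q^4I)$ and $g_r\sim N(0,w_r^2\varrho^2I)$, $1\le r\le R$, be independent Gaussian vectors with densities $\gamma_0,\dots,\gamma_R$. Their sum $g$ has covariance $\sigma^2I$, where $Q^2\le\sigma\le3Q^3\rho$.

Take the law of $(\lfloor g\rceil,0)$. Delete its atoms with $\|v\|>Q^5$ and its atoms of probability less than $e^{-Q^2}$, and call the remaining mass function $\varphi$. The set
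$$
\mathcal D=\{(v,m):\ \|v\|\le2Q^5,\ 0\le m\le Q^2\}
$$
has at most $e^{Q^2/2}$ elements, and $\mathbb E\|g\|^2\le36Q^7$. Hence $\varphi$ has total mass at least $3/4$.

For $0\le j\le\ell$, divide $\{1,\dots,T_0\}$ into consecutive *windows of level $j$*, each of length $H^{\ell-j}$. A window of level $j-1$ has $H$ children of level $j$. Let $I_j(t)$ be the window of level $j$ that contains $t$.

Put $M=Q^4$ and $\eta=Q^{-6}$. We define $\mathcal F_t$-measurable functions $G_t^j$ on debts, starting from $G_t^0=\varphi$. For $j\ge1$ and a weight $w$, let $A_t^{j,w}(\theta)$ be the largest $a\ge0$ such that
$$
\Pr\Biggl[\ \sum_{t'\in I_{j-1}(t),\ t'>t}
\min\Bigl\{\frac aM,\ \frac{G_{t'}^{j-1}(\theta-w\hat z_{t'})}{H^{\ell-j}}\Bigr\}\ge a\ \Bigg|\ \mathcal F_t\Biggr]\ge1-\eta.\tag{3}
$$
The set of such $a$ is closed and bounded and contains $0$. Define
$$
G_t^j=\max\bigl\{G_t^{j-1},\ \max_wA_t^{j,w}\bigr\}.
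$$

A debt in the support of $G_t^j$ is an atom of $\varphi$ plus at most $j$ possible payments, so it lies in $\mathcal D$. By induction, the positive values of $G_t^j$ lie in $[e^{-Q^2}T_0^{-j},H^j]$. For the lower bound, note that the event in (3) with $a>0$ requires at least $M$ positive summands.

For a window $I$ of level $j$, put $h_I=\min_{t\in I}G_t^j$. If $J$ is a child of $I$, then $h_J\ge h_I$. We say that $J$ is *blocked for* $(\theta,w)$ if
$$
h_J(\theta)<\frac1{2|J|}\sum_{t\in J}h_I(\theta-w\hat z_t).\tag{4}
$$

**Lemma 2.** *With probability at least $1-Q^{-2}$, for every window $I$, debt $\theta$ and weight $w$, at most $Q^{18}$ children of $I$ are blocked for $(\theta,w)$.*

*Proof.* Only $\theta\in\mathcal D$ can satisfy (4). Fix such a $\theta$, a weight $w$, a window $I$ of level $j-1$, and a number $a>0$. Call a child of $I$ *rich* if the mean of $G_t^{j-1}(\theta-w\hat z_t)$ over it is at least $a$. Call a round $t\in I$ *doubtful* if $G_t^j(\theta)<a$.

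Every later rich child contributes at least $a/M$ to the sum in (3). At a doubtful round, the conditional probability that $M$ rich children follow the current child is therefore less than $1-\eta$.

Let $\tau_1$ be the first doubtful round. Let $\tau_{i+1}$ be the first doubtful round after the end of the $M$th rich child following the child of $\tau_i$. These are stopping times, and
$$
\Pr[\tau_{i+1}<\infty]\le(1-\eta)^i.
$$
If $\tau_{i+1}=\infty$, then at most $(M+1)i$ rich children contain a doubtful round. Take $i=Q^{10}$. Except with probability $e^{-Q^4}$, there are at most $2Q^{14}$ such children.

A blocked child $J$ is rich and contains a doubtful round when $a$ is the largest integer power of two not exceeding $|J|^{-1}\sum_{t\in J}h_I(\theta-w\hat z_t)$. By the bounds on $G_t^j$, this $a$ belongs to a fixed set of at most $3Q^3$ values. A union bound over $I,\theta,w,a$ completes the proof. QED

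### 3.2 Many large debts can be paid

**Lemma 3.** *On the event of Lemma 2 there is a round $s$ such that*
$$
\sum_{\theta=(v,m):\ m\ge nQ/2}G_s^\ell(\theta)\ \ge\ \tfrac14\,3^{-\ell}.\tag{5}
$$

*Proof.* Fix a realization in that event. All probabilities in this proof refer to the following auxiliary experiment.

Draw $s$ uniformly from $\{1,\dots,T_0\}$ and write $I_j=I_j(s)$. Given $s$, draw $t_j$ uniformly from $I_j$, independently for $1\le j\le\ell$. Draw $g_0,\dots,g_R$ independently of all these. The levels $(r-1)n<j\le rn$ form *phase* $r$. We extend the term "blocked" to real vectors $v$ by rounding them; rounding commutes with integer shifts.

Put $Z_0=(g,0)$. For $j$ in phase $r$, let $B_j(t)=0$ if $I_j$ is blocked for $(Z_{j-1}+w_r\hat z_t,w_r)$, and let $B_j(t)=1$ otherwise. Put
$$
B_j=B_j(t_j),\qquad Z_j=Z_{j-1}+B_jw_r\hat z_{t_j}.
$$

Given $I_{j-1}$, the pair $(Z_0,Z_{j-1})$ is independent of $(I_j,t_j)$. By induction,
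$$
\Pr\bigl[\lfloor Z_j\rceil=\theta,\ \varphi(\lfloor Z_0\rceil)>0\ \big|\ I_j\bigr]\le3^jh_{I_j}(\theta).\tag{6}
$$
Indeed, the case $B_j=0$ contributes at most $3^{j-1}h_{I_j}(\theta)$. By (4), the case $B_j=1$ contributes at most twice that.

It suffices to show that the mean of $\Pr[B_j=0]$ over the last phase is at most $1/4$. In that case $Z_\ell$ has mass at least $nQ/2$ with probability at least $1/2$. Since $\varphi$ has total mass at least $3/4$, inequality (5) then follows from (6).

**Step 1: the information in one more summand.** Fix a pattern $b\in\{0,1\}^\ell$. For $j$ in phase $r$, put
$$
U_j^b=g_r+w_r\sum_{(r-1)n<i<j}b_iz_{t_i}.
$$
Let $\mu_j^b$ and $\nu_j^b$ be the conditional densities, given $s$, of $U_j^b$ and $U_j^b+w_rz_{t_j}$. They are positive. They depend on $s$ only through $I_j$, and on $b$ only through its earlier entries in the same phase. Define
$$
\iota_j^b(t)=\ln\frac{\mu_j^b(U_j^b)}{\nu_j^b(U_j^b+w_rz_t)},
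$$
and let $\iota_j(t)$ be this quantity evaluated at $b=B=(B_1,\dots,B_\ell)$.

The functions $B_j(\cdot)$ and $\iota_j(\cdot)$ are determined by $I_j$, the rounds $t_1,\dots,t_{j-1}$ and the Gaussian vectors. Given these data, each of $s$ and $t_j$ is uniform on $I_j$. Consequently,
$$
(B_j(s),\iota_j(s))\ \text{ and }\ (B_j,\iota_j(t_j))\ \text{ have the same law.}\tag{7}
$$

Put $\zeta=1/(16R)$ and $\Delta=6n/\zeta$. Since $Q$ is large and $n\ge\sqrt{\ln Q}$, we have $e^{-n}\le\zeta$.

**Step 2: unblocked summands carry little information.** We claim that, in each phase $r$,
$$
\frac1n\sum_{j\text{ in phase }r}\Pr[B_j(s)=1,\ \iota_j(s)>\Delta]\le2\zeta.\tag{8}
$$

Fix $b$, and let all sums run over the phase. Put $U=g_r+w_r\sum b_jz_{t_j}$ and $n'=\sum b_j$. Let $\mu$ be the conditional density of $U$ given $s$. Telescoping gives
$$
\sum b_j\iota_j^b(t_j)=\ln\frac{\gamma_r(g_r)}{\mu(U)}.
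$$

Consider the probability density
$$
\Psi(u)=\frac1{|\mathcal N|}\sum_{z\in\mathcal N}\gamma_r(u-w_rn'z).
$$
For some $z\in\mathcal N$ we have $U=w_rn'z+g_r+\xi$, where $\xi$ is independent of $g_r$ and $\|\xi\|\le nw_r\varrho$. Hence
$$
\ln\frac{\gamma_r(g_r)}{\Psi(U)}\le n^2+\frac{n^2}2+\frac{\langle\xi,g_r\rangle}{w_r^2\varrho^2}.
$$
The last term exceeds $n^2$ with probability at most $e^{-n^2/2}$.

Also $\mathbb E[\Psi(U)/\mu(U)]=1$ and $\mathbb E\,e^{-\iota_j^b(t_j)}=1$. By Markov's inequality, except with probability $2e^{-n^2/2}+ne^{-2n}$ we therefore have
$$
\sum b_j\iota_j^b(t_j)\le4n^2,\qquad \iota_j^b(t_j)\ge-2n\ \text{ for all }j\text{ in the phase}.
$$

Take a union bound over the $2^n$ patterns within the phase. Except with probability $e^{-n}$, both inequalities hold for $b=B$. When they hold, at most $6n^2/\Delta=\zeta n$ levels have $B_j=1$ and $\iota_j(t_j)>\Delta$. Now (8) follows from (7).

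**Step 3: summands with little information are rarely blocked.** Put $j_0=0$, $U_0^b=g_0$ and $\mu_0^b=\nu_0^b=\gamma_0$, and define $\iota_0$ using the weight $w_0$. Since $\|z_s\|\le2Q^2$, we have $\mathbb E|\iota_0(s)|\le4$. Thus $\Pr[\iota_0(s)>\Delta]\le\zeta$.

Suppose that a nonrandom level $j_i$ has been chosen in each phase $1\le i<r$. Put
$$
\mathcal E_r=\{\iota_{j_i}(s)\le\Delta\ \text{ for all }0\le i<r\}.
$$
We claim that, for each pattern $b$ and each set $\mathcal J$ of levels in phase $r$,
$$
\Pr\bigl[B=b,\ \mathcal E_r,\ B_j(s)=0\text{ for all }j\in\mathcal J\bigr]\le e^{r\Delta}(Q^{18}/H)^{|\mathcal J|}.\tag{9}
$$

Put $Y_i=U_{j_i}^b+w_iz_s$ for $0\le i<r$. On the event $B=b$, identity (2) gives
$$
Z_{j-1}+w_r\hat z_s=(Y_0+\dots+Y_{r-1}+\Xi_j,\ m_j)\tag{10}
$$
for every $j$ in phase $r$. Here $m_j$ is determined by $b$. The vector $\Xi_j$ is the sum of $g_r,\dots,g_R$ and of the weighted points selected by $b$ before level $j$ that occur in none of the $U_{j_i}^b$.

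Express the event in (9) through $\iota^b$ and the right side of (10), and then drop the condition $B=b$. Given $s$, the vectors $Y_0,\dots,Y_{r-1}$ and the family $(\Xi_j)$ are independent, because they use disjoint sets of the underlying variables. The conditional density of $Y_i$ is $\mu_{j_i}^b(\,\cdot-w_iz_s)$. The inequality $\iota_{j_i}^b(s)\le\Delta$ says that this density, evaluated at $Y_i$, is at most $e^\Delta\nu_{j_i}^b(Y_i)$.

At the cost of a factor $e^{r\Delta}$, we may therefore draw each $Y_i$ from $\nu_{j_i}^b$ instead. These new laws depend only on windows from earlier phases. In the modified experiment, the debt (10) can thus be generated before $I_j$ is chosen uniformly among the children of $I_{j-1}$. By Lemma 2, the conditional probability that $I_j$ is blocked for this debt is at most $Q^{18}/H$. This proves (9).

Sum (9) over all $b$ and all $\mathcal J$ with $|\mathcal J|\ge\zeta n$. By the choice of $H$, the total is at most
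$$
2^{\ell+n}e^{96nR^2}(Q^{18}/H)^{n/(16R)}\le e^{-n}.
$$
It follows that
$$
\frac1n\sum_{j\text{ in phase }r}\Pr[\mathcal E_r,\ B_j(s)=0]\le2\zeta.\tag{11}
$$

**Step 4: induction over phases.** By (8) and (11), we can choose $j_r$ in phase $r$ such that $\Pr[\mathcal E_r,\ \iota_{j_r}(s)>\Delta]\le4\zeta$. Hence $\mathcal E_R$ fails with probability at most $\zeta+4\zeta(R-1)$. By (7) and (11), the mean of $\Pr[B_j=0]$ over phase $R$ is at most $4\zeta R=1/4$. QED

### 3.3 Selecting the rounds of one bin

*Proof of Lemma 1.* Let $\tau$ be the first round $s$ that satisfies (5). If there is none, put $\tau=T_0$, $f=0$ and $a_t=0$. By Lemmas 2 and 3, this happens with probability at most $Q^{-2}$. Otherwise consider the following procedure, which uses private randomness.

**Protocol 2**

---

Put $t=\tau$. Draw a debt $\theta$ of mass at least $nQ/2$ with probability proportional to $G_\tau^\ell(\theta)$.

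**FOR** $j=\ell,\dots,1$

1. If $G_t^j(\theta)=G_t^{j-1}(\theta)$, pass to the next value of $j$.
2. Otherwise take the least weight $w$ with $A_t^{j,w}(\theta)=G_t^j(\theta)$, and call this common value $a$.
3. Draw a threshold uniformly from $(0,a)$. Wait for the first round $t'$ at which the partial sum in (3) reaches it. If there is no such round, stop and declare failure.
4. Pay $w\hat z_{t'}$, and replace $(t,\theta)$ by $(t',\theta-w\hat z_{t'})$.

**ENDFOR**

---

At level $j$ we always have $t\in I_j(\tau)$ and $G_t^j(\theta)>0$. The procedure is online, so by (3) each level fails with probability at most $\eta$.

Now fix the realization of the process and average over the private randomness only. Let $\phi$ be the resulting probability of failure, so that $\mathbb E\phi\le\ell\eta\le Q^{-5}$. Let $(\bar v,\bar m)$ be the mean initial debt. Let $\alpha_t$ be the mean weight paid at round $t$, which is $\mathcal F_t$-measurable. Put
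$$
a_t=\alpha_t/\bar m,\qquad f=\text{the nearest point of }P\text{ to }\bar v/(Q^2\bar m).
$$
Each level selects a given round with probability at most $1/M$. Hence $a_t\le2\ell/M\le Q^{-2}$. If $(v_*,m_*)$ is the mean final debt, then
$$
\sum_t\alpha_t\hat z_t=(\bar v,\bar m)-(v_*,m_*).\tag{12}
$$

We next bound the law of the final debt. Let $\pi_j(t,\theta)$ be the probability of reaching level $j$ in state $(t,\theta)$. With the convention $0/0=0$, put
$$
\Gamma_j=\max_\theta\sum_t\frac{\pi_j(t,\theta)}{G_t^j(\theta)}.
$$
By (5), $\Gamma_\ell\le4\cdot3^\ell$.

A move from $(t,\theta'+w\hat z_{t'})$ to $(t',\theta')$ has probability at most
$$
\frac{G_{t'}^{j-1}(\theta')}{H^{\ell-j}\,G_t^j(\theta'+w\hat z_{t'})}.
$$
Multiply by $\pi_j(t,\theta'+w\hat z_{t'})/G_{t'}^{j-1}(\theta')$ and sum over $t$, over the $R$ weights, and over the $H^{\ell-j+1}$ rounds $t'\in I_{j-1}(\tau)$. The result is at most $RH\Gamma_j$. Adding the states that do not move gives $\Gamma_{j-1}\le(1+RH)\Gamma_j$.

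Thus the probability of ending successfully with debt $\theta$ is at most $e^\kappa\varphi(\theta)$, where
$$
\kappa=\ln\bigl(4\cdot3^\ell(1+RH)^\ell\bigr)\le CnR^4 .
$$
For any unit vector $u$, the successful runs contribute to $\langle u,v_*\rangle$ at most
$$
\sqrt D+\sigma\sqrt{2\kappa}+e^\kappa\,\mathbb E\bigl(\langle u,g\rangle-\sigma\sqrt{2\kappa}\bigr)_+
\le\sqrt D+\sigma\sqrt{2\kappa}+\sigma .
$$
Successful runs end with mass zero, and failed runs end in $\mathcal D$. Therefore
$$
\|v_*\|\le CQ^3\rho R^2\sqrt n+2Q^5\phi,\qquad 0\le m_*\le Q^2\phi .
$$

Since $\bar m\ge nQ/2$, equation (12) gives
$$
0\le1-\sum_ta_t\le2Q\phi,\qquad
\Bigl\|\sum_ta_tp_t-\frac{\bar v}{Q^2\bar m}\Bigr\|\le\varepsilon+4Q^2\phi .
$$
The point $\sum_ta_tp_t$ belongs to $P$ because $0\in P$. So the second bound also holds with $f$ in place of $\bar v/(Q^2\bar m)$. Taking expectations proves the lemma. QED

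### 3.4 From one bin to a forecaster

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. For a set $S$ of rounds with a common forecast $f$, define
$$
e(S,f)=\Bigl(\Bigl\|\sum_{t\in S}(x_t-f)\Bigr\|-\varepsilon|S|\Bigr)_+ .
$$
This quantity is subadditive in $S$ and is at most $|S|$. Let $\mathrm{Err}$ be its sum over the bins. Since $u^2\le\varepsilon^2+2(u-\varepsilon)_+$ for $u\in[0,1]$,
$$
\mathrm{Rel}_T\le\varepsilon^2T+2\,\mathrm{Err}.\tag{13}
$$

**A known random sequence.** Put $T_1=Q^2T_0$. Let $\mathcal X\subset P$ be a $1/Q$-net of size at most $e^{Q^2}$. Suppose that $x_1,\dots,x_{T_1}\in\mathcal X$ have a known law that does not depend on the forecasts. Extend the sequence by zeros, and put $p_t=\mathbb E[x_t\mid x_1,\dots,x_{t-1}]$.

Run $T_0$ selectors simultaneously, in order of priority. Selector $i$ is offered the first $T_0$ rounds not taken by selectors $1,\dots,i-1$. It applies Lemma 1 to the values $p_t$ on those rounds. Its filtration records the past outcomes and the decisions of the earlier selectors up to and including the current round. It takes an offered round with probability $Q^2a_t$, and the learner then issues its forecast $f^{(i)}$. On rounds that nobody takes, the learner issues $0$.

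Let $S_i$ be the set of rounds taken by selector $i$. Both
$$
|S_i|-Q^2\sum a_t\qquad\text{and}\qquad\sum_{t\in S_i}x_t-Q^2\sum a_tp_t
$$
are sums of martingale differences with total second moment at most $Q^2$. Lemma 1 gives $\mathbb E\bigl||S_i|-Q^2\bigr|\le2Q$. Moreover,
$$
e(S_i,f^{(i)})\le\Bigl\|\sum_{t\in S_i}x_t-Q^2\sum a_tp_t\Bigr\|
+Q^2\Bigl(\Bigl\|\sum a_tp_t-f^{(i)}\Bigr\|-\varepsilon\Bigr)_+
+2\bigl||S_i|-Q^2\bigr|,
$$
so $\mathbb E\,e(S_i,f^{(i)})\le6Q$.

Call a selector complete if all rounds offered to it are at most $T_1$. If there is an incomplete selector, then the selectors preceding the first such one take all but fewer than $T_0$ of the first $T_1$ rounds. If all are complete, then at most $\sum_i\bigl||S_i|-Q^2\bigr|$ of these rounds remain untaken. Over the first $T_1$ rounds we obtain
$$
\mathbb E\,\mathrm{Err}\le6QT_0+T_0+2QT_0\le9T_1/Q .
$$

**An arbitrary fixed sequence.** The set $\mathcal X^{T_1}$ is finite. By the minimax theorem, some finite mixture of deterministic strategies has expected $\mathrm{Err}$ at most $10T_1/Q$ on every sequence in it.

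As in Newman (1991), sample $N_0=Q^4T_1$ strategies from this mixture. By Hoeffding's inequality and a union bound over at most $e^{Q^2T_1}$ sequences, some sample has average $\mathrm{Err}$ at most $11T_1/Q$ on every sequence. Fix such a sample.

**Adaptive Nature.** Divide the $T$ rounds into $T_1$ equal blocks, leaving fewer than $T_1$ rounds over. Each of the $N_0$ strategies treats a block as one round, whose outcome is the point of $\mathcal X$ nearest to the mean of the block. In each actual round, the learner chooses one of the strategies uniformly at random and issues its forecast.

Group the rounds by the chosen strategy and its forecast $f$. There are at most $N_0T_1$ groups, each indexed by a strategy and the first block in which that strategy proposes $f$.

Compare the sum of $x_t-f$ over a group with $1/N_0$ times its sum over all blocks in which the strategy proposes $f$. The difference is a sum of martingale differences. The second moments of these differences total at most $T$. The same holds for the sizes of the groups. By Cauchy–Schwarz, the sampling adds at most $2\sqrt{N_0T_1T}$ to $\mathbb E\,\mathrm{Err}$. Rounding the block means adds at most $T/Q$. Hence
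$$
\mathbb E\,\mathrm{Err}\le12T/Q+2\sqrt{N_0T_1T}+T_1\le15T/Q
$$
whenever $T\ge Q^{10}T_0^2$. This condition follows from $\ln T\ge CnR^4$. Now apply (13). QED

## 4 Minimax reliability of probability forecasts

### 4.1 General kernel scores

**Theorem 2.** *For every kernel score,*
$$
\mathcal R_T\ge c\,T\,\frac{d_{\lceil CL^2\rceil}^2}{L^3}.\tag{14}
$$
*Conversely, let $\delta\in(0,1)$ satisfy $K(\delta)<\infty$. Put $\Lambda=\ln(K(\delta)L/\delta)$ and $k=\lfloor cL^2/\Lambda^9\rfloor$. If $k\ge1$, then*
$$
\mathcal R_T\le C\,T\Bigl(\Lambda^{17}\,\frac{d_k^2}{L^3}+\delta\Bigr).\tag{15}
$$

Suppose that $K(\delta)$ grows at most polynomially in $1/\delta$. This holds for every Hölder continuous $\Phi$ on a bounded subset of a Euclidean space. Taking $\delta$ to be any fixed negative power of $L$ then gives $\Lambda=O(\ln\ln T)$. In particular, for such scores,
$$
d_k^2=k^{-a+o(1)}\quad\text{implies}\quad \mathcal R_T=T(\ln T)^{-3-2a+o(1)}.
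$$

*Proof of (15).* Round the outcomes to a $\delta$-net of size $K=K(\delta)$. This moves each bin mean by at most $\delta$, so it changes the reliability by at most $2\delta T$. After a translation, the convex hull $P$ of the net lies in $\mathbb R^K$ and contains $0$. Let $Q$ be the least power of two that is at least $KL/\delta$. Then $R\asymp\Lambda$.

By compactness, some affine subspace $V\subset\mathbb R^K$ of dimension at most $k$ lies within $d_k$ of all $K$ points. Write each point of $P$ as its projection onto $V$ plus a residual. The projections can be covered by $(3Q)^k$ balls of radius $1/Q$.

Each residual is a convex combination of $K$ vectors of norm at most $d_k$. Sampling $k$ of these vectors shows that it lies within $d_k/\sqrt k$ of one of at most $K^k$ averages. This is Maurey's argument (Pisier 1981). Thus $P$ is covered by $Q^{3k}$ balls of radius
$$
\rho=d_k/\sqrt k+1/Q .
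$$

Put $n=\lceil\sqrt{3k\ln Q}\,\rceil$, which is of order $\sqrt c\,L/\Lambda^4$. If the constant $c$ in the definition of $k$ is small enough, then $nR\le Q$ and Theorem 1 applies. Its bound is
$$
CT\Bigl(\frac{R^4d_k^2}{nk}+\frac1Q\Bigr),
$$
which gives (15). QED

*Proof of (14).* In this proof put $\ell=\lceil\log_2T\rceil$, $b=1000\ell$ and $d=\frac12d_{\ell b}$. We may assume $d>0$.

**The outcomes.** Choose $\ell b$ points of $\Phi(\Omega)$ whose simplex has at least half the supremal volume. Each vertex is at distance at least $d$ from the affine hull of the others. Otherwise, replacing that vertex would more than double the volume.

Label the vertices $x_{j,i}$, where $1\le j\le\ell$ and $1\le i\le b$. Their barycentric coordinates $\psi_{j,i}$ are affine functions on the simplex, and
$$
\psi_{j,i}\ge0,\qquad\sum_{j,i}\psi_{j,i}=1,\qquad\|\nabla\psi_{j,i}\|\le1/d .
$$

Let $\xi_{j,r}$, for $1\le j\le\ell$ and $r\ge0$, be independent and uniform on $\{1,\dots,b\}$. Put $r_j(t)=\lfloor(t-1)/2^{j-1}\rfloor$. At round $t$, Nature draws $J_t$ uniformly from $\{1,\dots,\ell\}$, independently of everything else. It then plays the vertex
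$$
x_{j,\,\xi_{j,r_j(t)}},\qquad j=J_t .
$$
For $s<t\le T$, let $j(s,t)$ be the largest $j$ with $r_j(s)\ne r_j(t)$. For this $j$ we have $r_j(t)=r_j(s)+1$.

Projecting the forecasts onto the simplex does not increase the reliability, so we assume that they lie in it. Call a bin *accurate* if
$$
\|\bar x_f-f\|<\frac{d}{8000\,\ell^{3/2}}.
$$
We show that accurate bins contain at most $T/2$ rounds in expectation. This implies (14).

**Large bins.** Call $(s,n)$ a *checkpoint* if $n\ge1000\ell$ is a power of two and the forecast $f=f_s$ is issued for the $n$th time at round $s$. The sum of $n$ over all checkpoints is at most $2T$. Define
$$
u_s=\sum_{j=1}^\ell\psi_{j,\,\xi_{j,r_j(s)+1}} .
$$
Its summands are independent of each other and of the history up to round $s$. Given that history,
$$
\mathbb E\,u_s(f)=\frac1b,\qquad
\mathbb E\,\nabla u_s=\frac1b\sum_{j,i}\nabla\psi_{j,i}=0,\qquad
\mathbb E\|\nabla u_s\|^2\le\frac{\ell}{d^2}.
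$$

Call the checkpoint *exceptional* if one of the following occurs.

1. $u_s(f)>1/(16\ell)$.
2. $\|\nabla u_s\|^2>1000\ell/d^2$.
3. The forecast $f$ is issued at least $n$ more times, and fewer than $n/(2\ell)$ of the next $n$ such rounds $t$ have $J_t=j(s,t)$.

The indicators in the third event are independent Bernoulli variables with mean $1/\ell$. By the Markov and Chernoff inequalities, a checkpoint is exceptional with conditional probability at most $0.016+0.001+e^{-125}<1/32$.

A bin with $n_f\ge4000\ell$ has a checkpoint with $2n\le n_f<4n$. Suppose that this checkpoint is not exceptional. We have $u_s\ge0$, and $u_s(x_t)=1$ whenever $t>s$ and $J_t=j(s,t)$. Hence $u_s(\bar x_f)\ge1/(8\ell)$, and
$$
\|\bar x_f-f\|\ge\frac{u_s(\bar x_f)-u_s(f)}{\|\nabla u_s\|}\ge\frac{d}{16\sqrt{1000}\,\ell^{3/2}} .
$$
So the bin is not accurate. The expected number of rounds in accurate large bins is therefore at most $4\cdot2T/32=T/4$.

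**Small bins.** An accurate bin with $n_f<4000\ell$ satisfies $n_f\|\bar x_f-f\|<d/2$. The number of occurrences of each vertex in it is then within less than $1/2$ of $n_f\psi_{j,i}(f)$. These counts, and hence the counts of the values of $J_t$, are determined by $f$ and $n_f$.

Condition on the history up to the first announcement of $f$. The values of $J_t$ in its bin are independent and uniform. Let $\omega_n$ be the largest atom of the multinomial law of $n$ such values. This sequence is nonincreasing, and $\omega_n\le n!/\ell^n$. The bin therefore contributes in expectation at most
$$
\sum_{n<4000\ell}n\omega_n\le\frac1\ell+\frac4{\ell^2}+(4000\ell)^2\frac6{\ell^3}\le\frac14
$$
rounds to the accurate small bins, provided that $T$ is large. There are at most $T$ bins. QED

The same argument bounds the mean error $T^{-1}\,\mathbb E\sum_fn_f\|\bar x_f-f\|$ from below by $cd/\ell^{3/2}$. By Cauchy–Schwarz, this mean error is at most $\sqrt{\mathbb E\,\mathrm{Rel}_T/T}$. Both bounds of Theorem 2 therefore carry over to it.

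### 4.2 CRPS and the energy score

For outcomes in $[0,1]^q$ and $0<\beta<2$, the energy score is
$$
\mathrm{ES}_\beta(F,y)=\mathbb E|X-y|^\beta-\tfrac12\mathbb E|X-X'|^\beta,
$$
where $X$ and $X'$ are independent with law $F$. CRPS is the case $q=\beta=1$. It is known (Székely and Rizzo 2013) that $\mathrm{ES}_\beta(F,y)=\|F-\delta_y\|^2$, where, for signed measures of total mass zero,
$$
\|\mu\|^2=c_{q,\beta}\int_{\mathbb R^q}\frac{|\hat\mu(\omega)|^2}{|\omega|^{q+\beta}}\,d\omega.\tag{16}
$$
Up to normalization, this is the kernel score with $\Phi(y)=\delta_y-\delta_0$.

**Theorem 3.** *For the energy score, with constants depending on $q$ and $\beta$,*
$$
c\,\frac{T}{L^{3+2\beta/q}}\le\mathcal R_T\le C\,\frac{T(\ln L)^{17+9\beta/q}}{L^{3+2\beta/q}}.
$$
*In particular, for CRPS,*
$$
c\,T/L^5\le\mathcal R_T\le C\,T(\ln L)^{26}/L^5 .
$$

*Proof.* We have $\|\delta_y-\delta_{y'}\|^2=|y-y'|^\beta$. A grid therefore shows that $K(\delta)\le C\delta^{-2q/\beta}$ and $d_k^2\le Ck^{-\beta/q}$.

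For a lower bound on the width, take the grid $\{0,1/r,\dots,(r-1)/r\}^q$, where $r$ is the least integer with $r^q\ge2k+2$. Let $\mu$ have masses $\mu_i$ on this grid, with $\sum\mu_i=0$. Restrict (16) to $[-\pi r,\pi r]^q$ and apply Parseval's identity. This gives
$$
\|\mu\|^2\ge cr^{-\beta}\sum_i\mu_i^2 .
$$
The centered images of the grid thus have $r^q-1$ squared singular values that are at least $cr^{-\beta}$. The squared distances of these $r^q$ points from any affine subspace of dimension $k$ sum to at least $(r^q-1-k)cr^{-\beta}$. Hence $d_k^2\ge ck^{-\beta/q}$.

Now apply Theorem 2 with $\delta=L^{-7}$. QED

## 5 Calibrated aggregation of probability forecasts

We return to CRPS on $[0,1]$. At the start of each round of Protocol 1, experts now announce distribution functions $F_{1,t},\dots,F_{N,t}$. The learner's regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{CRPS}(f_t,y_t)-\min_i\sum_{t=1}^T\mathrm{CRPS}(F_{i,t},y_t).
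$$

We use two published results. First, the aggregating algorithm produces distribution functions whose regret is at most $\frac12\ln N$ on every sequence (V'yugin and Trunov 2019). Second, the distribution functions on $[0,1]$ have a $\rho$-net in $L_2$ of size at most $e^{C/\rho}$ (van der Vaart and Wellner 1996, Theorem 2.7.5).

Fix such a net $\mathcal G$, consisting of distribution functions, with $|\mathcal G|\le T^{1/4}$ and $\rho\le C/L$. For every distribution function $A$ there is a random $G\in\mathcal G$ such that
$$
\mathbb E\,\mathrm{CRPS}(G,y)\le\mathrm{CRPS}(A,y)+\rho^2\quad\text{for all }y.\tag{17}
$$
Indeed, if $y$ has a known law, then the net point nearest to that law has expected score within $\rho^2$ of the minimum. So (17) follows from the minimax theorem.

**Protocol 3**

---

For each $G\in\mathcal G$, keep a copy of the forecaster of Theorem 3 with horizon $T'=\lceil\sqrt T\rceil$. Restart a copy whenever it has been used $T'$ times.

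**FOR** $t=1,\dots,T$

1. Combine the experts' forecasts into $A_t$ by the aggregating algorithm.
2. Draw $G_t\in\mathcal G$ according to (17) with $A=A_t$.
3. Issue the next forecast $f_t$ of the copy assigned to $G_t$.
4. Pass $y_t$ to that copy and to the aggregating algorithm.

**ENDFOR**

---

**Theorem 4.** *Protocol 3 guarantees*
$$
\mathbb E\,\mathrm{Rel}_T\le C\,\frac{T(\ln L)^{26}}{L^5},\qquad
\mathbb E\,\mathrm{Reg}_T\le\frac12\ln N+C\,\frac T{L^2}.
$$
*Conversely, there is a random sequence of outcomes and forecasts of a single expert on which every learner with $\mathbb E\,\mathrm{Rel}_T\le T/32$ has $\mathbb E\,\mathrm{Reg}_T\ge cT/L^2$.*

*Proof.* At most $2\sqrt T$ runs of the copies are started, and unfinished runs contain at most $2T^{3/4}$ rounds. By Theorem 3, the reliabilities of the runs have expected sum at most $CT(\ln L)^{26}/L^5$. Subadditivity gives the first bound.

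Within a run, $G_t$ is constant. By (1), the same sum therefore bounds the expected excess of the learner's score over the score of $G_1,\dots,G_T$. Together with (17) and the guarantee of the aggregating algorithm, this gives the second bound.

For the converse, divide $[0,1]$ into $k=\lceil24L\rceil$ equal cells. In each round, the expert's forecast $F_t$ puts mass $1/k$ at either the left endpoint or the midpoint of each cell. All these choices are made by independent fair coins. Nature draws $y_t$ from $F_t$. Then
$$
\mathbb E\,\mathrm{Reg}_T=\mathbb E\sum_t\|f_t-F_t\|^2 .
$$

Put $r^2=1/(32k^2)$. Two possible values of $F_t$ that differ in $h$ cells are at squared distance $h/(2k^3)$. The values within distance $r$ of a fixed function therefore differ pairwise in at most $k/4$ cells. By Hoeffding's inequality, their total probability is at most $e^{-k/8}\le T^{-3}$.

Let $Z$ count the rounds with $\|f_t-F_t\|>r$. Let $Z'$ count the rounds in which $F_t$ is within $r$ of an earlier forecast of the learner, so that $\mathbb EZ'\le1$. At most $Z+Z'$ rounds repeat an earlier forecast. Hence at least $T-3Z-2Z'$ rounds form bins of size one and satisfy $\|f_t-F_t\|\le r$.

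On such a round, $f_t$ is within $r+1/k$ of the uniform distribution function, whose CRPS is at least $1/12$ for every outcome. For large $T$, the round therefore contributes at least $1/16$ to the reliability. If $\mathbb E\,\mathrm{Rel}_T\le T/32$, it follows that $\mathbb EZ\ge T/7$. Consequently,
$$
\mathbb E\,\mathrm{Reg}_T\ge r^2T/7\ge cT/L^2 .
$$
QED

## 6 Conclusion

For kernel scores with polynomial covering numbers, the minimax reliability is governed by the Kolmogorov width of order about $\ln^2T$. For CRPS it equals $T/(\ln T)^{5+o(1)}$. With a fixed number of experts, calibration raises the optimal regret from a constant to order $T/\ln^2T$. That regret is needed even for reliability $T/32$, and it already suffices for reliability with the optimal exponent.

The upper and lower bounds on reliability differ by powers of $\ln\ln T$, which we have not optimized. The forecaster is obtained through the minimax theorem and is not computationally efficient. Whether an efficient forecaster attains the same exponent remains open.
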